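\documentclass[a4paper,11pt]{article}
\usepackage[authoryear]{natbib}
\usepackage{amsmath,amsthm,amssymb,enumerate}
\usepackage[margin=2.7cm]{geometry}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\bPhi}{\overline{\Phi}}
\newcommand{\ux}{\underline{x}}
\newcommand{\uy}{\underline{y}}
\newcommand{\cR}{\mathcal{R}}

\newtheorem{cond}{Condition}
\newtheorem{assumption}{Assumption}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}

\title{Second-order minimax multiple testing\\ with Gaussian scale mixtures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A Gaussian scale mixture prior yields a multiple testing rule by thresholding the posterior shrinkage weights. We determine which priors make this rule optimal, for the Bayes risk and for the sum of the false discovery and false nondiscovery rates. The conditions are necessary and sufficient, and require no regularity of the mixing distribution. For $p$ signals among $n$, each of size at least $\sqrt{2\log(n/p)}+b$, the minimax risk was known to be $1-\Phi(b)+o(1)$. We prove that it equals
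\[
1-\Phi(b)+\frac{\phi(b)}{\sqrt{2\log(n/p)}}\Big(1+\frac{b^2}{2}+\log\frac{2}{\Phi(b)}+o(1)\Big)
\]
as soon as $p\to\infty$ and $p/n\to0$. The priors of \citet{salomond}, and the horseshoe with its usual tuning, inflate the second term by a factor of order at least $\log\log(n/p)$. We construct an empirical Bayes thresholding rule that attains both terms without knowing $p$ or $b$, and that is also asymptotically Bayes optimal.
\end{abstract}

\section{Introduction}

When many hypotheses are tested and few of them are false, a Bayesian analysis can start from a spike and slab prior \citep{castillo} or from a continuous shrinkage prior such as the horseshoe \citep{carvalho}. The second choice is convenient for computation, and \citet{vanderpas} showed that its good behaviour in estimation is shared by a large class of priors. This paper asks which of these priors are good for testing, and how close they come to the best possible procedure.

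The observations follow the sequence model
\begin{equation}\label{eq:model}
X_i=\theta_i+\epsilon_i,\qquad i=1,\dots,n,
\end{equation}
with independent standard normal errors. Under the prior the coordinates are independent and
\begin{equation}\label{eq:prior}
\theta_i\mid\sigma_i^2\sim\mathcal N(0,\sigma_i^2),\qquad \sigma_i^2\sim\pi_n,
\end{equation}
where $\pi_n$ is an arbitrary probability measure on $[0,\infty)$. Put $\kappa(u)=u/(1+u)$ and $m_x=\E(\kappa(\sigma_i^2)\mid X_i=x)$, so that the posterior mean of $\theta_i$ is $m_{X_i}X_i$. A procedure for testing $H_{0,i}:\theta_i=0$, $i\le n$, is a statistic $\Xi=(\xi_1,\dots,\xi_n)\in\{0,1\}^n$, where $\xi_i=1$ means rejection. The thresholding rule at level $\alpha\in(0,1)$, proposed by \citet{carvalho} for $\alpha=1/2$, is
\[
\Xi^\alpha:\qquad \xi_i=\1\{m_{X_i}>\alpha\}.
\]

Throughout, the number of signals $p=p_n$ satisfies $p\to\infty$ and $p/n\to0$, and
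\[
L=\log(n/p),\qquad\lambda=\sqrt{2L}.
\]
Two risks are considered. The Bayes risk $R^\mu(\Xi)$ of \citet{bogdan} is the expected number of wrong decisions when the $\theta_i$ are drawn independently from a two-group law $\mu$. The second risk is that of \citet{arias}. With $S_0=\{i:\theta_i\ne0\}$, it is
\[
R_n(\theta,\Xi)=FDR_n+FNR_n
=\E_\theta\frac{\sum_{i\notin S_0}\xi_i}{1\vee\sum_i\xi_i}+\E_\theta\frac{\sum_{i\in S_0}(1-\xi_i)}{p}.
\]
For $\Theta_n(a)=\{\theta:|S_0|=p,\ \min_{i\in S_0}|\theta_i|\ge a\}$ we set
\[
R_n^{sup}(a,\Xi)=\sup_{\theta\in\Theta_n(a)}R_n(\theta,\Xi),\qquad
R_n^*(a)=\inf_\Xi R_n^{sup}(a,\Xi),
\]
the infimum being over all procedures.

\citet{salomond} bounded both risks of $\Xi^\alpha$ under three general conditions on $\pi_n$, with constants that are not sharp. Sharp results are available for particular families. After \citet{datta}, \citet{ghosh17} proved that horseshoe-type priors attain the Bayes oracle risk. \citet{acr} proved that $R_n^*(\lambda+b)=1-\Phi(b)+o(1)$, and that the Benjamini--Hochberg and $\ell$-value procedures attain this limit adaptively. The same limit is attained by the thresholding rule for horseshoe-type priors \citep{paul}, by a horseshoe rule based on posterior sign probabilities \citep{bcv}, and by a step-down procedure \citep{ghosh26}.

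These minimax results are of first order, and the remainder decays very slowly. For the Benjamini--Hochberg procedure under polynomial sparsity, \citet[Remark 2]{acr} bound it by a multiple of $\log\log n/\sqrt{\log n}+e^{-cp}$. First-order theory therefore does not distinguish between quite different tunings of a prior. For estimation, higher-order comparisons of shrinkage priors were made by \citet{han}. We are not aware of a second-order lower bound for $R_n^*$.

Our main result, Theorem \ref{thm:minimax}, gives the second term of $R_n^*$ with its exact constant. Theorems \ref{thm:bayes} and \ref{thm:rule} replace the sufficient conditions and upper bounds of \citet{salomond} by necessary and sufficient conditions for optimality. Theorem \ref{thm:adapt} shows that a single empirical Bayes thresholding rule is second-order minimax for every $b$ and every sparsity sequence, and is also Bayes optimal.

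Section \ref{sec:cond} introduces the conditions on the prior. Section \ref{sec:det} treats known $p$ and Section \ref{sec:adapt} unknown $p$. The main proofs are in Section \ref{sec:proofs} and the others are in the appendices.

\paragraph{Notations} The standard normal density and distribution function are $\phi$ and $\Phi$, and $\bPhi=1-\Phi$. The symbols $\wedge$ and $\vee$ stand for minimum and maximum, and $z_+=z\vee0$. We write $u_n\lesssim v_n$ if $u_n\le Cv_n$ for all large $n$, and $u_n\asymp v_n$ if the reverse also holds. Under $\P_a$, the variable $X$ has law $\mathcal N(a,1)$. Finally, $N(x)=\#\{i:|X_i|>x\}$ and $v(x)=2(n-p)\bPhi(x)$. Inequalities in the proofs are meant for large $n$.

\section{Prior conditions}\label{sec:cond}

The posterior law of $\sigma_i^2$ given $X_i=x$ is
\[
\Pi(du\mid x)\propto(1+u)^{-1/2}e^{\kappa(u)x^2/2}\,\pi_n(du).
\]
This is an exponential family in $x^2/2$, so $m_x$ is continuous and nondecreasing in $|x|$. Almost surely, $\Xi^\alpha$ rejects $H_{0,i}$ exactly when $|X_i|>x_\alpha$, where
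\[
x_\alpha=x_\alpha(\pi_n)=\inf\{x\ge0:m_x>\alpha\}\in[0,\infty].
\]
Let $\ux=\sqrt{2L-\log L}$, a cut-off that produces of order $p$ false positives. The first two conditions concern the quantity
\[
D_n(u)=-\log\Pi(\sigma^2>u\mid\ux)\in[0,\infty].
\]

\begin{cond}\label{c1}
For every $u>0$, $D_n(u)\to\infty$.
\end{cond}

\begin{cond}[$r_n$]\label{c2}
For every $u>0$, $D_n(u)=o(r_n)$.
\end{cond}

Condition \ref{c1} says that an observation of size $\ux$ is still treated as noise, and it governs the type I error. Condition \ref{c2} says that large variances are not penalised too much, and it governs the type II error. For second-order results, the posterior must keep mass on both small and large variances at a prescribed point.

\begin{cond}[$t_n$]\label{c3}
For every $u>0$,
\[
0<\liminf_n\Pi(\sigma^2>u\mid t_n)\le\limsup_n\Pi(\sigma^2>u\mid t_n)<1.
\]
\end{cond}

\begin{lem}\label{lem:cut}
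Let $r_n\to\infty$ and $t_n\to\infty$.
\begin{enumerate}[(i)]
\item Condition \ref{c1} holds if and only if $x_\alpha^2-\ux^2\to+\infty$ for every $\alpha\in(0,1)$.
\item Under Condition \ref{c1}, Condition \ref{c2}$(r_n)$ holds if and only if $x_\alpha^2-\ux^2=o(r_n)$ for every $\alpha$. For $r_n=L$, it is also equivalent to the tail condition
\begin{equation}\label{eq:tail}
\frac{\int_{(u,\infty)}(1+w)^{-1/2}\pi_n(dw)}{\int(1+w)^{-1/2}\pi_n(dw)}\ge\Big(\frac pn\Big)^{1+o(1)}\quad\text{for every }u>0.
\end{equation}
\item Condition \ref{c3}$(t_n)$ holds if and only if $x_\alpha^2-t_n^2=O(1)$ for every $\alpha$. In that case, for a given $\alpha$, $x_\alpha^2-t_n^2\to0$ if and only if $m_{t_n}\to\alpha$.
\end{enumerate}
\end{lem}

It is convenient to index a family of priors by the cut-off it produces.

\begin{defn}
A family of mixing laws $(\pi^q)_{0<q\le1/8}$ is \emph{calibrated at level $\alpha$} if $x_\alpha(\pi^q)^2=2\log(1/q)+o(1)$ as $q\to0$.
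\end{defn}

\begin{lem}\label{lem:poly}
Suppose that $\sigma^2/\tau^2$ has a fixed density $\tilde\pi$ with $\tilde\pi(u)\sim Au^{-1-\zeta}$ at infinity, where $A,\zeta>0$. Put $B=A\Gamma(\zeta+\frac12)$ and $\ell=2\zeta\log(1/\tau)$. As $\tau\to0$,
\[
\frac{x_\alpha^2}{2}=\ell+\Big(\zeta+\frac12\Big)\log\ell+\log\frac{\alpha}{(1-\alpha)B}+o(1).
\]
In particular, $\tau^{2\zeta}=\frac{\alpha}{(1-\alpha)B}\,q\log^{\zeta+1/2}(1/q)$ defines a calibrated family.
\end{lem}

For $\alpha=1/2$ and smooth $\tilde\pi$ with $\zeta<2$, this expansion is in \citet[Theorem 1]{han}. The horseshoe has $\zeta=1/2$ and $A=1/\pi$, so it is calibrated at level $1/2$ by $\tau=\pi q\log(1/q)$. Both lemmas are proved in Appendix \ref{app:prior}.

\section{Deterministic $p$}\label{sec:det}

Here the prior may depend on $p$. We begin with the Bayes risk.

\begin{assumption}\label{ass}
$\mu=(1-p/n)\delta_0+(p/n)\mathcal N(0,\psi_n^2)$, with $\lambda^2/\psi_n^2\to C_\psi\in(0,\infty)$.
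\end{assumption}

Under this assumption, \citet{bogdan} proved that the smallest Bayes risk is
\begin{equation}\label{eq:oracle}
R^\mu_*=p\big(2\Phi(\sqrt{C_\psi})-1\big)(1+o(1)).
\end{equation}
They also described the fixed cut-offs that attain it. Lemma \ref{lem:cut} turns this into a description of the priors.

\begin{thm}\label{thm:bayes}
Consider \eqref{eq:model}--\eqref{eq:prior} under Assumption \ref{ass}. Then $R^\mu(\Xi^\alpha)/R^\mu_*\to1$ for every $\alpha\in(0,1)$ if and only if Conditions \ref{c1} and \ref{c2}$(L)$ hold.
\end{thm}

We turn to the minimax risk. For a signal size $a=\lambda+b$, where $b$ may depend on $n$, define
\begin{equation}\label{eq:t}
t=\frac a2+\frac1a\log\frac{2n}{p\,\Phi(b)},\qquad
\eta=\bPhi(a-t),\qquad\delta=\frac{\phi(a-t)}{t}.
\end{equation}

\begin{thm}\label{thm:minimax}
Suppose that $b=b_n$ is bounded below and that $p\eta\to\infty$. Then
\begin{equation}\label{eq:main}
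R_n^*(a)=\eta+\delta(1+o(1)).
\end{equation}
In particular, for every fixed $b\in\R$, assuming only $p\to\infty$ and $p/n\to0$,
\begin{equation}\label{eq:second}
R_n^*(\lambda+b)=\bPhi(b)+\frac{\phi(b)}{\lambda}\Big(1+\frac{b^2}2+\log\frac2{\Phi(b)}+o(1)\Big).
\end{equation}
\end{thm}

Up to $o(\delta)$, the terms $\eta$ and $\delta$ are the worst-case FNR and FDR of the cut-off $t$. The assumption $p\eta\to\infty$ says that the expected number of missed signals diverges. It allows large signals, for which \eqref{eq:main} gives the leading constant of the risk. In that regime the rate was found by \citet[Section 6]{acr}, and the loss is close to the normalised Hamming loss of \citet{butucea18}. For fixed $b$ the two losses differ at second order, because the denominator of the FDR is about $p\Phi(b)$ and not $p$.

\begin{thm}\label{thm:rule}
Consider \eqref{eq:model}--\eqref{eq:prior} under the assumptions of Theorem \ref{thm:minimax}.
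\begin{enumerate}[(i)]
\item For fixed $b$, $R_n^{sup}(a,\Xi^\alpha)=R_n^*(a)+o(1)$ for every $\alpha$ if and only if Conditions \ref{c1} and \ref{c2}$(\sqrt L)$ hold.
\item $R_n^{sup}(a,\Xi^\alpha)=R_n^*(a)+O(\delta)$ for every $\alpha$ if and only if Condition \ref{c3}$(t)$ holds.
\item For a given $\alpha$, $R_n^{sup}(a,\Xi^\alpha)=R_n^*(a)+o(\delta)$ if and only if $x_\alpha^2-t^2\to0$. Under Condition \ref{c3}$(t)$, this is equivalent to $m_t\to\alpha$.
\end{enumerate}
\end{thm}

Any calibrated family satisfies (iii) with $q=e^{-t^2/2}$. For fixed $b$ and $\alpha=1/2$, a horseshoe prior with $\tau\to0$ attains \eqref{eq:second} exactly when
\[
\tau\sim\frac\pi2\,\Phi(b)\,e^{-b^2/2}\,\frac pn\log\frac np .
\]
The choice $\tau\asymp p/n$ of \citet{paul} gives $x_\alpha^2/2=L+\log L+O(1)$. Its excess risk is therefore $(1+o(1))\phi(b)\log L/\lambda$, which is of larger order than the second term of \eqref{eq:second}.

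To compare with \citet{salomond}, we recall his conditions. The law $\pi_n$ has a density, $s_n=Lp/n$, and the following hold with constants free of $n$.
\begin{enumerate}[(S1)]
\item $\pi_n(u)=M_n(u)e^{-d_1u}$, with $R^{-1}\le M_n(wu)/M_n(u)\le R$ for $w\in[1,2]$ and $u\ge u_0>0$. Moreover, $\pi_n(u)\gtrsim(p/n)^Ke^{-d_2u}$ for $u\ge u_*$.
\item $\int_0^1\pi_n(u)du\ge c>0$.
\item $\int_{s_n}^\infty(u\wedge L^{3/2}u^{-1/2})\pi_n(u)du+\sqrt L\int_1^Lu^{-1/2}\pi_n(u)du\le Cs_n$.
\end{enumerate}
In the normalisation of Assumption \ref{ass}, his asymptotic bound on $R^\mu(\Xi^\alpha)/p$ is
\[
\frac{8\sqrt\pi C}{c\alpha}+2\Phi\Big(\sqrt{K(1+u_0)C_\psi}\Big)-1,
\]
and his separation rate is $\lambda\sqrt{K(1+u_0)}$ to first order.

\begin{cor}\label{cor}
Assume (S1)--(S3) and put $K'=K\vee\{(K-1)(1+u_0)\}$. For every $\alpha$,
\[
R^\mu(\Xi^\alpha)\le p\Big(2\Phi\big(\sqrt{K'C_\psi}\big)-1+o(1)\Big),
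\]
and $R_n^{sup}(d\lambda,\Xi^\alpha)\to0$ for every $d>\sqrt{K'}$. In particular, the rule is Bayes optimal when $K=1$. However, for every fixed $b$,
\[
R_n^{sup}(\lambda+b,\Xi^\alpha)-R_n^*(\lambda+b)\ge\Big(\frac12+o(1)\Big)\frac{\phi(b)\log L}{\lambda}.
\]
\end{cor}

The theorems are proved in Section \ref{sec:proofs} and the corollary in Appendix \ref{app:prior}.

\section{Adaptive results}\label{sec:adapt}

For fixed $b$, the optimal index is $e^{-t^2/2}\sim p\Phi(b)e^{-b^2/2}/(2n)$. It involves the signal size as well as the sparsity, so both have to be learned.

\subsection{Estimator and main result}

Put $\lambda(k)=\sqrt{2\log(n/k)}$. Let $\hat k$ be the largest integer $k\in[1,n/4]$ with $N(\lambda(k))\ge k$, and let $\hat k=1$ if there is none. This is a step-up index in the manner of \citet{bh} and \citet{abdj}. The function $w\mapsto\Phi(w-1)/\Phi(w)$ is continuous, and it is strictly increasing because $\Phi$ is strictly log-concave. We may thus define
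\begin{equation}\label{eq:est}
\hat b=\operatorname*{arg\,min}_{w^2\le\log(\hat k\wedge\lambda(\hat k))}
\left|\frac{\Phi(w-1)}{\Phi(w)}-\frac{N(\lambda(\hat k)+1)}{\hat k}\right|,
\qquad
\hat q=\frac{\hat k}{2n}\,e^{-\hat b^2/2}.
\end{equation}

\begin{thm}\label{thm:adapt}
Let $(\pi^q)$ be calibrated at level $\alpha$, and let $\hat\Xi$ be the thresholding rule at level $\alpha$ for the mixing law $\pi^{\hat q}$. For every sequence $p\to\infty$ with $p/n\to0$, the following hold.
\begin{enumerate}[(i)]
\item Under Assumption \ref{ass}, $R^\mu(\hat\Xi)/R_*^\mu\to1$.
\item For every fixed $b\in\R$, $R_n^{sup}(\lambda+b,\hat\Xi)=R_n^*(\lambda+b)+o(1/\lambda)$.
\end{enumerate}
\end{thm}

The proof is in Appendix \ref{app:adapt}. The theorem covers the horseshoe with $\alpha=1/2$ and $\hat\tau=\pi\hat q\log(1/\hat q)$, and every other polynomial tail through Lemma \ref{lem:poly}. The estimator $\hat b$ need not be consistent on all of $\Theta_n(\lambda+b)$. It is consistent when nearly all signals are close to the boundary, and otherwise the limiting risk is already below $\bPhi(b)$.

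\section{Proofs}\label{sec:proofs}

\subsection{Proof of Theorem \ref{thm:bayes}}

\subsubsection{Control of the type I error}

By Mills' ratio, $v(x)/p\sim\pi^{-1/2}(\lambda/x)e^{-(x^2-\ux^2)/2}$ when $x\to\infty$. Since $v$ is decreasing, any sequence $x=x_n\in[0,\infty]$ satisfies
\begin{equation}\label{eq:v}
v(x)=o(p)\iff x^2-\ux^2\to+\infty,\qquad
v(x)=O(p)\ \Longrightarrow\ x\ge\lambda-o(1).
\end{equation}

\subsubsection{Control of the type II error}

Adding the expected number of missed signals gives
\begin{equation}\label{eq:bayes}
\frac{R^\mu(\Xi^\alpha)}p=\frac{v(x_\alpha)}p+\Big\{2\Phi\Big(\frac{x_\alpha}{\sqrt{1+\psi_n^2}}\Big)-1\Big\}.
\end{equation}
If $v(x_\alpha)=o(p)$ and $x_\alpha\sim\lambda$, this matches \eqref{eq:oracle}. Conversely, if it matches \eqref{eq:oracle}, then $v(x_\alpha)=O(p)$, so $x_\alpha\ge\lambda-o(1)$. The term in braces is then at least $R_*^\mu/p-o(1)$, which forces $v(x_\alpha)=o(p)$ and $x_\alpha\sim\lambda$. We conclude by \eqref{eq:v} and Lemma \ref{lem:cut}. \qed

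\subsection{Proof of Theorem \ref{thm:minimax}}

Put $\beta=a-t$ and $\vartheta=t/a$. From \eqref{eq:t},
\begin{equation}\label{eq:tb}
t=\lambda+\frac1a\Big(\frac{b^2}2+\log\frac2{\Phi(b)}\Big),\qquad
\beta=b\,\frac{a+\lambda}{2a}+O(1/a).
\end{equation}
Hence $\beta$ is bounded below, and
\begin{equation}\label{eq:facts}
\Phi(\beta)=\Phi(b)+o(1),\qquad \tfrac12\le\vartheta\le1+o(1),\qquad
\eta\lesssim\phi(\beta)\asymp a\delta\lesssim1.
\end{equation}
For fixed $b$ we have $\eta\to\bPhi(b)>0$, and \eqref{eq:second} follows from \eqref{eq:main} and \eqref{eq:tb} by Taylor's formula. It remains to prove \eqref{eq:main}.

\subsubsection{Upper bound}

Let $\cR(x)$ be the maximal risk over $\Theta_n(a)$ of the rule $\xi_i=\1\{|X_i|>x\}$. For a given number of false discoveries, the loss decreases with the number of true ones. The maximum is therefore reached when $|\theta_i|=a$ on $S_0$, and $\cR(x)=\P_a(|X|\le x)+F(x)$, where $F(x)$ is the FDR at such a $\theta$.

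We have $F(x)=v(x)\E(1+W)^{-1}$, where $W$ counts the rejections after one null coordinate is removed. As $W$ is a sum of independent indicators,
\[
\frac1{1+\E W}\le\E\frac1{1+W}=\int_0^1\E s^W\,ds\le\int_0^1e^{-(1-s)\E W}ds\le\frac1{\E W}.
\]
It follows that
\begin{equation}\label{eq:F}
\frac{v(x)}{1+v(x)+p\,\P_a(|X|>x)}\le F(x)\le\frac{v(x)}{p\,\P_a(|X|>x)}.
\end{equation}
The definition of $t$ means that $2n\phi(t)=p\Phi(b)\phi(\beta)$. For $x=t+z/a$ with $z$ bounded, Mills' ratio and $\bPhi(a+x)=o(\delta)$ give
\begin{equation}\label{eq:local}
v(x)\sim p\Phi(b)\delta e^{-\vartheta z},\qquad
\P_a(|X|\le x)=\eta+\delta\Big(\vartheta\int_0^ze^{(1-\vartheta)s}ds+o(1)\Big).
\end{equation}
Therefore
\begin{equation}\label{eq:G}
\cR(t+z/a)=\eta+\delta\big(G_\vartheta(z)+o(1)\big),\qquad
G_\vartheta(z)=e^{-\vartheta z}+\vartheta\int_0^ze^{(1-\vartheta)s}ds .
\end{equation}
Taking $z=0$ gives the upper bound in \eqref{eq:main}.

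\subsubsection{Lower bound: reduction to an additive loss}

Draw $S_0$ uniformly among the sets of size $p$, as \citet{butucea23} do for the Hamming loss. Set $\theta_i=\pm a$ on $S_0$, with independent fair signs. Expectations now refer to this joint law. The densities of $|X_i|$ for a null and for a signal, and their ratio, are
\[
f_0(x)=2\phi(x),\qquad f_1(x)=\phi(x-a)+\phi(x+a),\qquad g(x)=e^{-a^2/2}\cosh(ax).
\]
Write $g_i=g(|X_i|)$, $g_A=\prod_{i\in A}g_i$ and $\mathbf X=(X_1,\dots,X_n)$. For $|A|=p$, the posterior probability of $\{S_0=A\}$ is proportional to $g_A$. So the numbers $\rho_i=\P(i\in S_0\mid\mathbf X)$ are ordered like the $|X_i|$, and they sum to $p$. The posterior loss of rejecting a set $A$ is
\[
\mathcal L(A)=\frac1{1\vee|A|}\sum_{i\in A}(1-\rho_i)+\frac1p\sum_{i\notin A}\rho_i,
\]
and $R_n^*(a)\ge\E\min_A\mathcal L(A)$. The minimum is reached at a set $A$ that indexes the $k$ largest $|X_i|$, for some $k\ge0$. We fix such a set.

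Let $\varepsilon\in(0,1)$ be fixed, and put
\[
N=N(t),\qquad N_i=N-\1\{|X_i|>t\},\qquad w_i=\frac p{N_i+1+\varepsilon p},
\]
\[
\Psi=\frac1p\sum_{i=1}^n\big[\rho_i\wedge w_i(1-\rho_i)\big]\le1 .
\]
We claim that
\begin{equation}\label{eq:red}
R_n^*(a)\ge\E\Psi-o(\delta).
\end{equation}
Since $p$ may grow arbitrarily slowly, events of probability $e^{-cp}$ cannot be neglected. We use instead that few signals fall just below $t$.

Set $t_1=0$ if $\eta\le a^{-2}$, and $t_1=t-a^{-2/3}$ otherwise. Define
\[
J=\#\{i\in S_0:t_1<|X_i|\le t\}+\#\{i\notin S_0:|X_i|>t\},\qquad \bar J=\E(J\mid\mathbf X).
\]
In the first case, $\E J/p\lesssim\eta+\delta$ and $\eta^2\lesssim\delta/a$. In the second, $\E J/p\lesssim a^{-2/3}\phi(\beta)+\delta\lesssim a^{1/3}\delta$. By \eqref{eq:facts}, $(\E J/p)^2=o(\delta)$ in both cases. Given $S_0$, the variable $J$ is a sum of independent indicators, and its mean does not depend on $S_0$. With Jensen's inequality this gives
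\[
\E\big[\bar J(\bar J-1)_+\big]\le\E[J(J-1)]\le(\E J)^2 .
\]
By Markov's inequality, $\P(\bar J>\varepsilon^2p/8)=o(\delta)$. Assume now that $\bar J\le\varepsilon^2p/8$. There are three possibilities.

\emph{(a) $k\le N+\varepsilon p$.} Then $1/(1\vee k)\ge w_i/p$ for all $i$, so $\mathcal L(A)\ge\Psi$.

\emph{(b) $k>N+\varepsilon p$, and $|X_i|>t_1$ for all $i\in A$.} We have $\sum_{i\in A}\rho_i\le N+\bar J$ and $N\le p+\bar J$. Hence
\[
\frac1k\sum_{i\in A}(1-\rho_i)\ge\frac{\varepsilon p-\bar J}{N+\varepsilon p}\ge\frac\varepsilon3 .
\]
Since $w_i\le1/\varepsilon$, we also have
\[
\frac1p\sum_{i\in A}\big[\rho_i\wedge w_i(1-\rho_i)\big]\le\frac{\bar J}{\varepsilon p}\le\frac\varepsilon8 .
\]
So again $\mathcal L(A)\ge\Psi$.

\emph{(c) $|X_i|\le t_1$ for some $i\in A$.} This has probability zero if $t_1=0$, so suppose that $\eta>a^{-2}$. By \eqref{eq:tb} and \eqref{eq:facts}, we then have $b=O(\sqrt{\log a})$, $a\sim\lambda$, $t=\lambda+O(\log\lambda/\lambda)$ and $\delta\gtrsim a^{-3}$. Thus
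\[
v(t_1)=p\exp\{\lambda^{1/3}(1+o(1))\}\ge2pa^4 .
\]
By Chebyshev's inequality, $N(t_1)\ge pa^4$ outside an event of probability $O(a^{-4})=o(\delta)$. When this holds, $k\ge pa^4$ and $\mathcal L(A)\ge1-p/k\ge\Psi-a^{-4}$.

Since $\Psi\le1$, the exceptional events cost $o(\delta)$, and \eqref{eq:red} follows.

\subsubsection{Lower bound: the additive loss}

Define the concave nondecreasing function $h(s)=\int_0^\infty(f_1\wedge sf_0)$. Put $s_*=g(t)$ and $h_*=h(s_*)$. Then $s_*\sim n/(p\Phi(b))$, and Lemma \ref{lem:h} gives $h_*=\eta+\delta(1+o(1))$. In particular $ph_*\to\infty$.

Let $e_k$ be the $k$th elementary symmetric polynomial in $g_2,\dots,g_n$, and let $Q=e_p/e_{p-1}$. Then $(1-\rho_1)/\rho_1=Q/g_1$. Write $\E'$ and $\P'$ for expectation and probability given $1\in S_0$. Under $\P'$, the observation $X_1$ is independent of $(w_1,Q)$. By symmetry,
\[
\E\Psi=\E'\big[1\wedge(w_1Q/g_1)\big]=\E'h(w_1Q).
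\]

We bound $Q$ through the part that the signal and null densities have in common, in the spirit of the blanket decomposition of \citet{balle}. Let $\omega_j=1\wedge(s_*/g_j)$ and $\omega(A)=\sum_{j\in A}\omega_j$. With all indices in $\{2,\dots,n\}$,
\[
e_p=\sum_{|A'|=p}g_{A'}\sum_{j\in A'}\frac{\omega_j}{\omega(A')}
=\sum_{|A|=p-1}g_A\sum_{j\notin A}\frac{g_j\omega_j}{\omega_j+\omega(A)}
\ge\sum_{|A|=p-1}g_A\frac{\sum_{j\notin A}(g_j\wedge s_*)}{1+\omega(A)}.
\]
Under $\P'$ and given $X_2,\dots,X_n$, the set $S_0\setminus\{1\}$ equals $A$ with probability $g_A/e_{p-1}$. Hence
\[
Q\ge\E'\Big[\frac{Z_0}{1+Z_1}\Bigm|X_2,\dots,X_n\Big],\qquad
Z_0=\sum_{j\notin S_0}(g_j\wedge s_*),\quad Z_1=\sum_{j\in S_0\setminus\{1\}}\omega_j .
\]
Given $S_0$, the summands of $Z_0$ and $Z_1$ are independent, and each has mean $h_*$. As $w_1$ is a function of $X_2,\dots,X_n$, Jensen's inequality yields
\begin{equation}\label{eq:jensen}
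\E\Psi\ge\E'h\Big(\frac{w_1Z_0}{1+Z_1}\Big)=\E'h(s_*e^{-Y}),
\end{equation}
where
\[
Y=\log\frac{(n-p)h_*}{Z_0}+\log\frac{1+Z_1}{ph_*}+\log\frac{N_1+1+\varepsilon p}{p\Phi(b)}+\log\frac{s_*p\Phi(b)}{n-p}.
\]
Call these terms $Y_1,\dots,Y_4$. The last is deterministic and tends to zero. For the second and third we use $(\log x)_+\le|x-1|$. Since $\operatorname{Var}Z_1\le ph_*$,
\[
\E'(Y_2)_+\le\frac{1+\sqrt{ph_*}}{ph_*}\to0 .
\]
The count $N_1$ has mean $p(\Phi(b)+o(1))$ and variance $O(p)$, so $\E'(Y_3)_+\le\varepsilon/\Phi(b)+o(1)$.

For $Y_1$, let $0<z\le a$ and $s=s_*e^{-z}$. The sum $\sum_{j\notin S_0}(g_j\wedge s)$ is at most $Z_0$. Its mean is $M=(n-p)h(s)$ and its variance is at most $sM$. Lemma \ref{lem:h}(iii) gives $e^{-z}(n-p)h_*\le e^{-\gamma z}M$. By Chebyshev's inequality,
\[
\P'(Y_1\ge z)\le\frac{s}{M(1-e^{-\gamma z})^2}\lesssim\frac1{ph_*}\,\frac{e^{-\gamma z}}{(1-e^{-\gamma z})^2}.
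\]
Integrating over $[z_0,a]$ shows that $\E'[(Y_1)_+\wedge a]\le z_0+o(1)$ for every $z_0>0$. Altogether,
\[
\E'[Y_+\wedge a]\le\varepsilon/\Phi(b)+o(1).
\]
By \eqref{eq:red}, \eqref{eq:jensen} and Lemma \ref{lem:h}(ii), we obtain $R_n^*(a)\ge\eta+\delta-C\varepsilon\delta-o(\delta)$, with $C$ free of $\varepsilon$. Since $\varepsilon$ is arbitrary, \eqref{eq:main} is proved. \qed

\subsection{Proof of Theorem \ref{thm:rule}}

We have $R_n^{sup}(a,\Xi^\alpha)=\cR(x_\alpha)$. Let $x=x_n\in[0,\infty]$ be any sequence.

\subsubsection{First order}

Suppose that $b_n\to b\in\R$. We show that
\begin{equation}\label{eq:first}
\cR(x)\to\bPhi(b)\iff v(x)=o(p)\ \text{ and }\ x-\lambda\to0.
\end{equation}
Sufficiency follows from \eqref{eq:F}. Conversely, $\bPhi(b)<1$ and \eqref{eq:F} imply $v(x)=O(p)$, so $x\ge\lambda-o(1)$ by \eqref{eq:v}. The FNR alone is then at least $\bPhi(b)-o(1)$. This forces $x-\lambda\to0$ and $F(x)\to0$, whence $v(x)=o(p)$.

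Finally, $x-\lambda\to0$ is equivalent to $x^2-\ux^2=o(\sqrt L)$. Part (i) follows from \eqref{eq:v} and Lemma \ref{lem:cut}.

\subsubsection{Second order}

Put $z=a(x-t)$. We show that $\cR(x)=\eta+O(\delta)$ implies $z=O(1)$. If not, pass to a subsequence along which $z\to\pm\infty$ and $b_n$ converges in $(-\infty,\infty]$.

If $z\to+\infty$, then \eqref{eq:local} gives, for every fixed $z_0>0$,
\[
\cR(x)\ge\P_a(|X|\le t+z_0/a)\ge\eta+\delta(z_0/2+o(1)).
\]
This is a contradiction.

Suppose that $z\to-\infty$. We have $v(x)=o(p)$, by \eqref{eq:first} if the limit of $b_n$ is finite and by \eqref{eq:F} otherwise. So \eqref{eq:F} gives
\[
\cR(x)\ge H(x):=\P_a(|X|\le x)+\frac{v(x)}{2p}.
\]
Now $H'=f_0\,\{g-(n-p)/(2p)\}$ and $g(t-z_0/a)\sim e^{-z_0}n/(p\Phi(b_n))$. For large fixed $z_0$, the function $H$ thus decreases on $[0,t-z_0/a]$. By \eqref{eq:local},
\[
\cR(x)\ge H(t-z_0/a)\ge\eta+\delta\big(\tfrac12\Phi(b_n)e^{z_0/2}-z_0+o(1)\big).
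\]
As $z_0$ is arbitrary, this is again a contradiction.

Together with \eqref{eq:G}, this shows that $\cR(x)=R_n^*(a)+O(\delta)$ if and only if $z=O(1)$. Moreover, $G_\vartheta(0)=1$ and $G_\vartheta'(z)=\vartheta e^{-\vartheta z}(e^z-1)$. Hence $\cR(x)=R_n^*(a)+o(\delta)$ if and only if $z\to0$. Since $t\asymp a$, these two properties of $z$ are equivalent to $x^2-t^2=O(1)$ and $x^2-t^2\to0$. Lemma \ref{lem:cut}(iii) completes the proof. \qed

\section{Discussion}

The three notions of optimality constrain the squared cut-off on three scales. Once false positives are controlled, Bayes optimality requires accuracy $o(L)$, first-order minimaxity requires $o(\sqrt L)$, and second-order minimaxity requires $o(1)$. Every polynomial tail can meet all three. Within such a family the global scale is decisive, and for the horseshoe it must exceed $p/n$ by a factor of order $\log(n/p)$.

Some cases are not covered. Theorem \ref{thm:minimax} excludes the regime where $p\eta$ stays bounded, in which exact knowledge of $p$ may help. Theorem \ref{thm:adapt}(ii) is for fixed $b$. We also do not know whether a natural hyperprior on the global scale attains \eqref{eq:second}.

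\appendix

\section{Technical lemma}

\begin{lem}\label{lem:h}
If $b$ is bounded below, there are constants $C>0$ and $\gamma\in(0,1)$ such that, for large $n$:
\begin{enumerate}[(i)]
\item $h_*=\eta+\delta(1+o(1))$;
\item $h_*-h(s_*e^{-z})\le C\delta\,(z_+\wedge a)$ for all real $z$;
\item $h(s_*e^{-z})\ge e^{-(1-\gamma)z}h_*$ for $0\le z\le a$.
\end{enumerate}
\end{lem}

\begin{proof}
For $s=g(x)$ with $x>0$, we have $h'(s)=2\bPhi(x)$, and
\begin{equation}\label{eq:h}
h(s)=\P_a(|X|\le x)+sh'(s),\qquad sh'(s)=f_1(x)\frac{\bPhi(x)}{\phi(x)}\le\frac{2\phi(a-x)}x .
\end{equation}
Taking $x=t$ gives (i).

On $[t-2,t]$, $(\log g)'(x)=a\tanh(ax)\ge a/2$. So for $0\le z\le a$ we have $s_*e^{-z}=g(x)$ for some $x\in[t-2,t]$. For these $x$, $\phi(a-x)\lesssim\phi(\beta)$ because $\beta$ is bounded below. Hence $sh'(s)\lesssim\delta$, and integration gives (ii) on $[0,a]$. For $z>a$ use $h_*\lesssim a\delta$, and for $z<0$ use monotonicity.

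For the same $x$ we have $|a-x|\le a$, so
\[
\P_a(|X|\le x)\ge\int_{x-1/a}^x\phi(a-w)\,dw\gtrsim\frac{\phi(a-x)}a\gtrsim sh'(s).
\]
By \eqref{eq:h}, $sh'(s)\le(1-\gamma)h(s)$ for some $\gamma\in(0,1)$. Integrating this inequality gives (iii).
\end{proof}

\section{Proofs of Lemmas \ref{lem:cut} and \ref{lem:poly} and of Corollary \ref{cor}}\label{app:prior}

Write $\Pi^y$ and $\E^y$ for the posterior law and expectation at $x=\sqrt{2y}$. Put $m(y)=\E^y\kappa$, $y_\alpha=x_\alpha^2/2$ and $\uy=\ux^2/2$.

\begin{proof}[Proof of Lemma \ref{lem:cut}]
We use three facts. First,
\begin{equation}\label{eq:tilt}
\frac{d\Pi^{y+\Delta}}{d\Pi^y}=\frac{e^{\kappa\Delta}}{\E^ye^{\kappa\Delta}}\in[e^{-|\Delta|},e^{|\Delta|}].
\end{equation}
Second, $m(y+\Delta)-\alpha$ has the sign of $\E^y[(\kappa-\alpha)e^{(\kappa-\alpha)\Delta}]$. Let $0<k'<\alpha<k<1$. For $\Delta\ge0$ this expectation is at least $(k-\alpha)e^{(k-\alpha)\Delta}\Pi^y(\kappa>k)-\alpha$. For $\Delta\le0$ it is at most $1-\alpha-(\alpha-k')e^{(\alpha-k')|\Delta|}\Pi^y(\kappa\le k')$. Hence
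\begin{equation}\label{eq:bracket}
\frac{\log\{(\alpha-k')\Pi^y(\kappa\le k')\}}{\alpha-k'}\le y_\alpha-y\le-\frac{\log\{(k-\alpha)\Pi^y(\kappa>k)\}}{k-\alpha}.
\end{equation}
Third, if $0<y_\alpha<\infty$ then $m(y_\alpha)=\alpha$, so
\begin{equation}\label{eq:markov}
\Pi^{y_\alpha}(\kappa>k)\ge\alpha-k\quad(k<\alpha),\qquad
\Pi^{y_\alpha}(\kappa\le k)\ge1-\alpha/k\quad(k>\alpha).
\end{equation}

(i) Condition \ref{c1} is equivalent to $m(\uy)\to0$. By \eqref{eq:tilt}, this gives $m(\uy+\Delta)\to0$ for every fixed $\Delta$, so $y_\alpha-\uy\to\infty$. Conversely, $y_\alpha>\uy$ implies $m(\uy)\le\alpha$, and $\alpha$ is arbitrary.

(ii) The right side of \eqref{eq:bracket} at $y=\uy$ gives one direction. For the other, fix $u$ and take $\alpha>\kappa(u)$. Then \eqref{eq:tilt} and \eqref{eq:markov} give $D_n(u)\le|y_\alpha-\uy|+O(1)$.

The left side of \eqref{eq:tail} is $\Pi^0(\sigma^2>u)$. Under Condition \ref{c1}, $0\le\log\E^0e^{\kappa\uy}=\int_0^{\uy}m(y)dy=o(L)$. Thus, for $u'\ge u$,
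\[
\Pi^0(\sigma^2>u')\,e^{\kappa(u')\uy-o(L)}\le e^{-D_n(u)}\le\Pi^0(\sigma^2>u)\,e^{\uy}.
\]
Since $\uy\sim L$ and $u'$ can be arbitrarily large, \eqref{eq:tail} is equivalent to Condition \ref{c2}$(L)$.

(iii) One direction is \eqref{eq:bracket} at $y=t_n^2/2$. The other follows from \eqref{eq:tilt} and \eqref{eq:markov}, used with one level above $\kappa(u)$ and one below it. Under Condition \ref{c3}, \eqref{eq:tilt} shows that $m'(y)=\operatorname{Var}^y(\kappa)\le1/4$ is bounded away from zero when $y-t_n^2/2$ is bounded. Hence $|m_{t_n}-\alpha|\asymp|x_\alpha^2-t_n^2|$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:poly}]
Fix $z$ and let $y=\ell+(\zeta+\frac12)\log\ell+z$. Consider the prior law of $\sigma^2$ multiplied by $(1+u)^{-1/2}e^{\kappa(u)y}$.

The interval $[0,\tau]$ has mass tending to $1$, because $\tau y\to0$ and $\P(\sigma^2\le\tau)\to1$. On it, $\kappa\to0$.

Uniformly in $u>\tau$, the prior density is $(1+o(1))A\tau^{2\zeta}u^{-1-\zeta}$. So the mass of $(\tau,1/2]$ is $O(\tau^\zeta e^{y/3})=o(1)$. With $w=y/(1+u)$, the mass of $(1/2,\infty)$ is
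\[
(1+o(1))A\tau^{2\zeta}e^yy^{-\zeta-1/2}\int_0^{2y/3}(1-w/y)^{-1-\zeta}w^{\zeta-1/2}e^{-w}dw\longrightarrow Be^z
\]
by dominated convergence. The limit is unchanged if the factor $\kappa=1-w/y$ is inserted. Thus $m(y)\to Be^z/(1+Be^z)$, and the expansion follows because $m$ is monotone. The calibration is checked by substitution.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
It is enough to prove
\begin{equation}\label{eq:sal}
L+\tfrac12\log L-O(1)\le y_\alpha\le(K'+o(1))L.
\end{equation}
Indeed, the left side gives $v(x_\alpha)=o(p)$, so the two upper bounds follow from \eqref{eq:bayes} and \eqref{eq:F}. It also gives
\[
\P_{\lambda+b}(|X|\le x_\alpha)\ge\bPhi(b)+\big(\tfrac12+o(1)\big)\phi(b)\log L/\lambda,
\]
and comparison with \eqref{eq:second} gives the last claim.

Let $y\in[L,2L]$. Since $w^{3/2}e^{-w}$ is bounded,
\[
\kappa(u)(1+u)^{-1/2}e^{\kappa(u)y}=e^y\frac{u\,e^{-y/(1+u)}}{(1+u)^{3/2}}\lesssim e^yL^{-3/2}\big(u\wedge L^{3/2}u^{-1/2}\big).
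\]
By (S2), the posterior normalising constant is bounded below. Splitting the numerator of $m(y)$ at $s_n$ and using (S3),
\[
m(y)\lesssim s_ne^{2Ls_n}+e^yL^{-3/2}s_n=o(1)+e^{y-L}L^{-1/2}.
\]
This proves the left side of \eqref{eq:sal}.

Now let $y=zL$ with $z>K'$, and put $k_0=\kappa(u_0)$. Then $z-K>(k_0z-1)_+$. Choose $U>u_0\vee u_*$ so large that $k=\kappa(U)$ satisfies $k>\alpha$ and $kz-K>(k_0z-1)_+$. The sign of $m(y)-\alpha$ is that of
\[
\int_0^\infty(\kappa(u)-\alpha)(1+u)^{-1/2}e^{\kappa(u)y}\pi_n(u)\,du .
\]
By (S1), $\pi_n(u)\asymp\pi_n(U)$ on $[u_0,2U]$. The integrand is nonnegative beyond $U$, and $[U,2U]$ contributes at least a constant times $e^{ky}\pi_n(U)\gtrsim e^{(kz-K)L}$.

The negative contribution of $[u_0,U]$ is $O(e^{\alpha y}\pi_n(U))$. On $[0,u_0]$ we have $e^{\kappa(u)y}\le1+uye^{k_0y}$, and $\int_0^{u_0}u\pi_n(u)du\lesssim s_n$ by (S3). This interval thus contributes $O(1+L^2e^{(k_0z-1)L})$. Both terms are negligible against the contribution of $[U,2U]$. Hence $m(y)>\alpha$ for large $n$, which proves the right side of \eqref{eq:sal}.
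\end{proof}

\section{Proofs for the adaptive results}\label{app:adapt}

Let $\hat x=x_\alpha(\pi^{\hat q})$, and let $V$ be the number of false positives of $\hat\Xi$. The letter $c$ denotes positive constants.

\subsection{False positives}

The bounds in this subsection hold under Assumption \ref{ass}, and also uniformly over fixed $\theta$ with $p$ nonzero coordinates. For $k\le n/4$,
\begin{equation}\label{eq:null}
2n\bPhi(\lambda(k))\le\sqrt{2/\pi}\;k/\lambda(k)\le k/2 .
\end{equation}
If $4p<k\le n/4$, the count $N(\lambda(k))$ is therefore a sum of independent indicators with mean at most $3k/4$. One coordinate changes it by at most one, so Chernoff's bound gives
\begin{equation}\label{eq:khat}
\P(\hat k=k\mid\theta_i,X_i)\le e^{-ck}\qquad\text{for all $i$ and all }k>4p.
\end{equation}
The event $\Omega=\{\hat k\le\sqrt{np}\}$ thus has $\P(\Omega^c)=o(1/n)$. On $\Omega$ we have $\lambda(\hat k)\ge\lambda/\sqrt2$ and $\hat q\le\sqrt{p/n}$. By calibration, uniformly on $\Omega$,
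\begin{equation}\label{eq:xhat}
\hat x^2/2=\log(n/\hat k)+\log2+\hat b^2/2+o(1).
\end{equation}
Since $\hat b^2\le\log\hat k$, it follows that
\begin{equation}\label{eq:range}
\lambda(\hat k)\le\hat x\le\lambda+(1+\log p)/\lambda\qquad\text{on }\Omega.
\end{equation}
Let $E$ be an event with $\P(E\mid\theta_i,X_i)\le\varepsilon_n$ for all $i$. On $\Omega$, a false positive at $i$ requires either $|X_i|>\lambda(4p)$, or $\hat k=k$ and $|X_i|>\lambda(k)$ for some $k\in(4p,\sqrt{np}]$. By \eqref{eq:null} and \eqref{eq:khat},
\begin{equation}\label{eq:V}
\E[V\1_{E\cap\Omega}]\lesssim\frac1\lambda\Big(p\varepsilon_n+\sum_{k>4p}ke^{-ck}\Big)=\frac{p\varepsilon_n+o(1)}\lambda .
\end{equation}

\subsection{Bayes risk}

Taking $\varepsilon_n=1$ in \eqref{eq:V} gives $\E V\lesssim p/\lambda+n\P(\Omega^c)=o(p)$.

Under Assumption \ref{ass}, $N(\lambda+1)$ is binomial with mean at least $2c_1p$, for some $c_1>0$. Also $\lambda(\lfloor c_1p\rfloor)\le\lambda+1$. Hence $\hat k\ge\lfloor c_1p\rfloor$ with probability tending to one. By \eqref{eq:xhat} and $\hat b^2\le\log\lambda(\hat k)$, we get $\P(\hat x>\lambda+1)\to0$. The expected number of missed signals is at most
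\[
p\Big(2\Phi\Big(\frac{\lambda+1}{\sqrt{1+\psi_n^2}}\Big)-1\Big)+\E\big[|S_0|\,\1\{\hat x>\lambda+1\}\big].
\]
The last term is $o(p)$ by the Cauchy--Schwarz inequality. With \eqref{eq:oracle}, this proves Theorem \ref{thm:adapt}(i).

\subsection{Minimax risk}

Fix $b$ and let $a=\lambda+b$, so that $\delta\asymp1/\lambda$. Take any sequence $\theta=\theta^n\in\Theta_n(a)$. It suffices to prove $R_n(\theta,\hat\Xi)\le R_n^*(a)+o(1/\lambda)$ along every subsequence on which
\[
\frac1p\sum_{i\in S_0}\Phi(|\theta_i|-\lambda-j)\longrightarrow\Lambda_j,\qquad j=0,1 .
\]
Note that $\Lambda_0\ge\Phi(b)$. Let $T(x)$ and $V(x)$ count the signals and the nulls with $|X_i|>x$. For $0<\varepsilon<\Lambda_0/4$, let $\mathcal G\subset\Omega$ be the event on which
\[
\hat k\le4p,\qquad V(\lambda(4p))\le\varepsilon p,\qquad
\big|T(\lambda+j\pm\lambda^{-1/2})-p\Lambda_j\big|\le\varepsilon p\quad(j=0,1).
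\]
The count $V(\lambda(4p))$ has mean $o(p)$, and the other counts have means $p\Lambda_j+o(p)$. Bernstein's inequality and \eqref{eq:khat} give
\begin{equation}\label{eq:good}
\P(\mathcal G^c\mid X_i)\le e^{-cp}\quad\text{for all }i,
\end{equation}
where $c$ depends on $\varepsilon$.

For $\Lambda_0p/2\le k\le4p$ we have $|\lambda(k)-\lambda|\le\lambda^{-1/2}$. On $\mathcal G$, the ratio $N(\lambda(k)+j)/p$ thus lies in $[\Lambda_j-\varepsilon,\Lambda_j+2\varepsilon]$ for all these $k$. By the definition of $\hat k$, on $\mathcal G$,
\begin{equation}\label{eq:cons}
|\hat k/p-\Lambda_0|\le2\varepsilon,\qquad|N(\lambda(\hat k)+1)/p-\Lambda_1|\le2\varepsilon .
\end{equation}
By \eqref{eq:xhat} and $\hat b^2\le\log\lambda(\hat k)$, we also have $\lambda(4p)\le\hat x\le\lambda+\lambda^{-1/2}$ on $\mathcal G$. On this event the rule makes at least $(\Lambda_0-\varepsilon)p$ true discoveries and at most $\varepsilon p$ false ones.

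\emph{Case $\Lambda_0>\Phi(b)$.} Then
\[
\limsup R_n(\theta,\hat\Xi)\le1-\Lambda_0+\varepsilon+\frac{\varepsilon}{\Lambda_0-\varepsilon}.
\]
For small $\varepsilon$ this is less than $\bPhi(b)=\lim R_n^*(a)$.

\emph{Case $\Lambda_0=\Phi(b)$.} All the numbers $|\theta_i|-\lambda$, $i\in S_0$, are at least $b$. Their empirical law must then converge to the point mass at $b$, so $\Lambda_1=\Phi(b-1)$. On $\mathcal G$, the bound on $w^2$ in \eqref{eq:est} tends to infinity. By \eqref{eq:cons}, we can make $\hat k/p$ and $\hat b$ as close to $\Phi(b)$ and $b$ as we wish by taking $\varepsilon$ small.

Fix $z>0$ and put $x_\pm=t\pm z/a$. Comparing \eqref{eq:xhat} with \eqref{eq:tb}, we have $x_-\le\hat x\le x_+$ on $\mathcal G$ for all small enough $\varepsilon$. The density of $|X_i|$ is at most $1$, and $x_+\ge\lambda$. So \eqref{eq:range} and \eqref{eq:good} give
\begin{align*}
FNR_n&\le\P_a(|X|\le x_+)+\max_{i\in S_0}\P\Big(x_+<|X_i|\le\lambda+\frac{1+\log p}\lambda,\ \mathcal G^c\Big)+\P(\Omega^c)\\
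&\le\P_a(|X|\le x_+)+\frac{(1+\log p)e^{-cp}}\lambda+o(1/n)
=\eta+\delta(z+o(1)).
\end{align*}
The last step uses \eqref{eq:local} and $\vartheta\to1$. By \eqref{eq:V} with $E=\mathcal G^c$, and \eqref{eq:local} again,
\[
FDR_n\le\frac{v(x_-)}{p(\Phi(b)-\varepsilon)}+\E[V\1_{\mathcal G^c\cap\Omega}]+\P(\Omega^c)
=\delta\Big(\frac{e^z\Phi(b)}{\Phi(b)-\varepsilon}+o(1)\Big).
\]
Letting $\varepsilon\to0$ and then $z\to0$ yields $R_n(\theta,\hat\Xi)\le\eta+\delta(1+o(1))$. By Theorem \ref{thm:minimax}, this proves Theorem \ref{thm:adapt}(ii). \qed

\end{document}
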